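\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Wcut}{\mathrm{Wcut}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Universal Hierarchy for Weighted Cut\\ and Its Theoretical Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multilevel graph partitioning merges vertices into supernodes before it looks for clusters, and every merge rules out some partitions. We prove that the unavoidable loss is only a constant factor. Every graph with vertex and edge weights has one sequence of pairwise merges such that, for every $k$, the $k$ remaining supernodes form a partition whose weighted cut is within an absolute constant of the best $k$-partition. In particular, normalized cut and ratio cut have bounded price of hierarchy. The proof also shows that the optimal $k$-way weighted cut equals, up to a constant factor, the sum of the first $k$ multiway expansion constants. The construction uses only minimum cuts. It turns any given partitions, one for each $k$, into nested ones in polynomial time with constant loss. Two examples mark the limits of the result. The loss can be linear in the number of vertices if only adjacent supernodes may be merged. It can be polynomial if the sum in the objective is replaced by an $\ell_p$ norm with any $p>1$.
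\end{abstract}

\section{Introduction}

The normalized cut \cite{SM} and the ratio cut \cite{HK} score a partition by adding, over its parts, the ratio of boundary to size. On large graphs they are often minimized by multilevel algorithms \cite{DGK,HHMRV}. Such an algorithm coarsens the graph repeatedly, clusters the coarsest graph, and improves the result locally while undoing the coarsening.

Xu, Fang and Li \cite{XFL} sought a theoretical basis for this scheme. They treat the coarse graph as a \emph{doubly-weighted} graph, with weights on both vertices and edges. They show that minimizing its \emph{weighted cut} is the same as minimizing the normalized cut of the original graph over the partitions that split no supernode. This identifies the problem solved at the coarse level. It does not say how far the optimum of that problem is from the true one.

For a single number $k$ of clusters there is no obstacle, since one could contract an optimal partition. A hierarchy, however, has levels of every size, and it is often built before $k$ is chosen. Optimal partitions for different $k$ cross each other, and the cost of reconciling them could accumulate over the levels. We show that it need not. Our contributions are the following.

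\begin{enumerate}
\item Every doubly-weighted graph on $n$ vertices has nested partitions $\pi_1,\dots,\pi_n$, where $\pi_k$ has exactly $k$ parts, such that
\[
\Wcut(\pi_k)\le C\cdot\OPT_k\qquad\text{for all }k.
\]
Here $\OPT_k$ is the optimum over all $k$-partitions and $C$ is an absolute constant. We also prove $\OPT_k=\Theta(\rho_1+\dots+\rho_k)$, where $\rho_j$ is the $j$-way expansion constant (Theorem~\ref{thm:main}).

\item Nesting is no harder algorithmically than solving each $k$ separately. Any $\alpha$-approximation for the weighted cut gives an $O(\alpha)$-approximate hierarchy. In polynomial time we obtain ratio $O(1)$ on trees and $O(\log n)$ on all graphs, at all levels at once (Theorem~\ref{thm:alg}).

\item The result fails if supernodes must be connected (Theorem~\ref{thm:conn}). It also fails for every $\ell_p$ norm of the expansions with $p>1$ (Theorem~\ref{thm:p}). Among these norms, the weighted cut is thus the only one with bounded price of hierarchy.
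\end{enumerate}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:method} proves the lemmas and gives the construction. Section~\ref{sec:app} derives two applications, Section~\ref{sec:ex} gives the two lower bounds, and Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:related}

\subsection{Weighted Cut and Multiway Expansion}

Lee, Oveis Gharan and Trevisan \cite{LOT} and Louis, Raghavendra, Tetali and Vempala \cite{LRTV} related multiway expansion to Laplacian eigenvalues. Li \cite{Li} recently proved the sharp bound on $\rho_k$, and reports that Lau obtained it independently. Louis and Makarychev \cite{LM} gave a bicriteria approximation for the largest expansion in a partition. Daneshgar and Javadi \cite{DJ} showed that $\rho_k$ is tractable on trees and determines $\OPT_k$ within a factor $2k$. This gave them an $O(k)$-approximation for the weighted cut on trees. Each of these results concerns one value of $k$.

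We borrow two ideas from this literature. One is to replace a set by a subset that minimizes boundary minus a multiple of mass. This cut improvement appears in \cite{LR}, and the boundary inequality it yields is in \cite[Lemma~3.2]{Li}, following \cite{Lau}. The other is to leave unassigned vertices with the heaviest clusters, as in \cite{LOT,LM}.

\subsection{Multilevel and Hierarchical Partitioning}

Loukas \cite{Lou} bounds the effect of coarsening on conductance through a spectral approximation property and Cheeger inequalities. Hanauer et al.\ \cite{HHMRV} use one expander hierarchy to compute normalized cuts for many $k$, with an approximation guarantee for $k=2$. Decomposition trees \cite{R02,R08} approximate all cuts of a graph, but the best possible loss for a single tree is $\Theta(\log n)$ \cite{Haj}, and the partitions obtained from a tree for different $k$ need not be nested. Our invariant is related to the conditions on routing cluster boundaries in \cite{R02,GRST}. The new point is that its constant stays fixed over any number of levels.

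The \emph{price of hierarchy} of an objective is the loss forced by requiring the solutions for all $k$ to be nested \cite{AR}. It is bounded for metric objectives such as $k$-center and $k$-median \cite{DL,Pla,LNRW}, and we take the use of geometric thresholds from those papers. We know of no earlier constant bound for the normalized cut.

The general method of \cite{LNRW} makes two arbitrary solutions compatible at a cost linear in their costs. The analogous refinement step fails here. Take a star whose center has mass $1/N$, with $N$ heavy leaves of mass and edge weight $1$, and $N$ light leaves of mass and edge weight $1/N$. Separating each heavy leaf from the rest costs at most $2N$. Merging the center with one heavy leaf gives a $2N$-partition of cost at most $3N$. Yet every $2N$-partition that refines the first partition costs at least $N^2/2$.

\section{Universal Hierarchy}\label{sec:method}

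\subsection{Some Definitions and Lemmas}

\begin{definition}[Weighted cut \cite{XFL}]
A doubly-weighted graph $G=(V,M,W)$ is a connected undirected graph on $n\ge2$ vertices, with vertex masses $M=\mathrm{diag}(m_v)$, $m_v>0$, and edge weights $W=(w_{uv})$, $w_{uv}\ge0$. Write $m(S)=\sum_{v\in S}m_v$, and $w(A,B)=\sum_{u\in A,v\in B}w_{uv}$ for disjoint $A,B$. The boundary of a set $S$, its expansion when it is nonempty, and the weighted cut of a partition $\pi$ are
\[
\partial S=w(S,V\setminus S),\qquad \phi(S)=\frac{\partial S}{m(S)},\qquad \Wcut(\pi)=\sum_{P\in\pi}\phi(P).
\]
Let $\OPT_k$ be the least weighted cut of a partition into $k$ nonempty parts. Let $\rho_k$ be the least value of $\max_i\phi(S_i)$ over $k$ disjoint nonempty sets $S_1,\dots,S_k$, which need not cover $V$.
\end{definition}

Taking $m_v=d_v:=\sum_u w_{uv}$ gives the normalized cut, and $m_v=1$ gives the ratio cut. Loops are allowed and affect only the degrees. Note that $0=\rho_1<\rho_2\le\dots\le\rho_n$. Statements about running time assume rational weights.

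\begin{definition}[Hierarchy]
A hierarchy is a sequence $\pi_1,\dots,\pi_n$ of partitions of $V$ in which $\pi_k$ has $k$ parts and, for $k<n$, arises from $\pi_{k+1}$ by merging two parts.
\end{definition}

\begin{lemma}\label{lem:basic}
We have $\OPT_k\ge\sum_{j\le k}\rho_j$. Merging parts of a partition increases neither its weighted cut nor its largest expansion.
\end{lemma}
\begin{proof}
The $j$th smallest expansion in any partition is at least $\rho_j$. For disjoint nonempty $A,B$ we have $\phi(A\cup B)\le(\partial A+\partial B)/(m(A)+m(B))\le\max\{\phi(A),\phi(B)\}$.
\end{proof}

The next lemma fills in the levels between two nested partitions.

\begin{lemma}[Interpolation]\label{lem:inter}
Let $\Pi'$ refine $\Pi$, with $d=|\Pi'|-|\Pi|\ge1$. One can pass from $\Pi$ to $\Pi'$ by $d$ splits of one part into two, so that the weighted cut after $i$ splits is at most
\[
2\,\Wcut(\Pi)+\frac{4i}{d}\,\Wcut(\Pi').
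\]
\end{lemma}
\begin{proof}
If $P\in\Pi$ consists of $q$ parts of $\Pi'$, mark the $\lfloor q/2\rfloor$ of least mass. Together they have mass at most $m(P)/2$. Since $\lfloor q/2\rfloor\ge(q-1)/2$, the total number $h$ of marked parts is at least $d/2$. Split off the marked parts in order of increasing expansion, and then complete the refinement in any order.

Let $i\le h$. The first $i$ marked parts have total expansion at most $(2i/d)\Wcut(\Pi')$. What remains of $P$ has mass at least $m(P)/2$, which is at least the mass of each set $S$ removed from $P$. Its boundary is at most $\partial P+\sum_S\partial S$, so its expansion is at most $2\phi(P)+\sum_S\phi(S)$. Summing gives the bound. For $i>h$, Lemma~\ref{lem:basic} bounds the weighted cut by $\Wcut(\Pi')\le(2i/d)\Wcut(\Pi')$.
\end{proof}

We will choose sets in rounds of increasing expansion. The danger is that the boundaries from many earlier rounds together cut a later cluster into useless fragments. The following invariant prevents this.

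\begin{definition}[Load]
Let $\mathcal F$ be a finite list of subsets of $V$, with repetitions allowed. Its \emph{atoms} are the classes of vertices that belong to the same members of $\mathcal F$. Its \emph{load} on $X\subseteq V$ is
\[
\mu(X)=\sum_{S\in\mathcal F}w(S\cap X,\,V\setminus S).
\]
For $a\ge0$, we call $\mathcal F$ \emph{$a$-light} if $\mu(X)\le2\,\partial X+a\,m(X)$ for all $X\subseteq V$.
\end{definition}

The load is additive over disjoint sets. An edge joining two different atoms leaves some member of $\mathcal F$. Hence the edges inside $X$ that join different atoms have total weight at most $\mu(X)$.

The next lemma is the main step of the paper. It adds a new round of sets without increasing the coefficient $2$ in the invariant.

\begin{lemma}[Extension]\label{lem:ext}
Let $\mathcal F$ be $a$-light, let $T_1,\dots,T_N$ be disjoint nonempty sets of expansion at most $\theta$, and let $b>6\theta+2a$. In polynomial time one can find nonempty sets $S_i\subseteq T_i$ such that
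\begin{enumerate}
\item[(i)] each $S_i$ lies in one atom of $\mathcal F$ and has $\phi(S_i)<b$;
\item[(ii)] the list obtained by appending $S_1,\dots,S_N$ to $\mathcal F$ is $2b$-light.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: locate the region where the old load needs more than half of the capacity.}
Let $\mu$ be the load of $\mathcal F$. For edge capacities $c$, put
\[
g(X)=c(X,V\setminus X)+b\,m(X)-\mu(X).
\]
We find $c$ with $w\le c\le2w$ and a set $Z$ such that
\begin{equation}\label{eq:Z}
g\ge0,\qquad g(Z)=0,\qquad c=w\ \text{ on edges with both ends outside }Z.
\end{equation}
Start with $c=2w$. Then $g\ge0$, because $b\ge a$. Ignoring loops, visit each edge $uv$ once and lower $c_{uv}$ by
\[
\min\bigl\{w_{uv},\ \min\{g(X):|X\cap\{u,v\}|=1\}\bigr\}.
\]
This keeps $g\ge0$. If $c_{uv}>w_{uv}$ afterwards, some set containing exactly one of $u,v$ now has $g=0$; record it. Its value stays zero, since $g$ never increases.

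Let $Z$ be the union of the recorded sets, or the empty set if there are none. The final $g$ is a cut function plus an additive function, so it is submodular. If $g(X)=g(X')=0$, then $0\le g(X\cup X')\le-g(X\cap X')\le0$. Thus $g(Z)=0$. Every edge with $c>w$ has an end in $Z$, which proves \eqref{eq:Z}.

\emph{Step 2: each $T_i$ has a good piece outside $Z$.}
Fix $T=T_i$, and put $Y=T\cap Z$ and $U=T\setminus Z$. By \eqref{eq:Z},
\[
0\le g(Z\setminus Y)-g(Z)=c(Y,Z\setminus Y)-c(Y,V\setminus Z)-b\,m(Y)+\mu(Y).
\]
Since $U\subseteq V\setminus Z$ and $Z\setminus Y\subseteq V\setminus T$, this gives
\begin{equation}\label{eq:trim}
w(Y,U)+b\,m(Y)\le2\,w(Y,V\setminus T)+\mu(Y).
\end{equation}
With $A$ ranging over the atoms of $\mathcal F$, we also have
\begin{equation}\label{eq:atoms}
\sum_A\partial(U\cap A)\le w(U,V\setminus T)+w(Y,U)+2\mu(U).
\end{equation}
Add \eqref{eq:trim} and \eqref{eq:atoms}, cancel $w(Y,U)$, and use that $\mathcal F$ is $a$-light:
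\[
\sum_A\partial(U\cap A)+b\,m(Y)\le2\,\partial T+2\mu(T)\le6\,\partial T+2a\,m(T)<b\,m(T).
\]
Therefore $\sum_A\partial(U\cap A)<b\,m(U)$, and some atom $A$ has $\partial(U\cap A)<b\,m(U\cap A)$.

\emph{Step 3: improve the piece.}
Let $S_i$ minimize $\partial S-b\,m(S)$ over $S\subseteq U\cap A$. The minimum is negative, so $S_i$ is nonempty and (i) holds. For any $X\subseteq V$, comparing $S_i$ with $S_i\setminus X$ gives
\begin{equation}\label{eq:stable}
w(S_i\cap X,V\setminus S_i)\le w(S_i\cap X,S_i\setminus X)+b\,m(S_i\cap X).
\end{equation}

\emph{Step 4: bound the new load.}
The $S_i$ are disjoint. By $g(X)\ge0$ and \eqref{eq:stable}, the load of the longer list on $X$ is at most
\[
c(X,V\setminus X)+\sum_i w(S_i\cap X,S_i\setminus X)+2b\,m(X).
\]
An edge leaving $X$ occurs in the middle sum at most once. If it does occur, both its ends are outside $Z$, so $c=w$ on it. Every edge leaving $X$ thus contributes at most twice its weight, and (ii) follows.

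Each minimization in Steps 1 and 3 is that of a cut function plus an additive function, with some vertices forced to one side. It reduces to at most two minimum $s$--$t$ cut computations. The capacities stay in $[w,2w]$ and are integer combinations of the numbers $w_{uv}$ and $bm_v$, so their bit lengths are polynomial.
\end{proof}

\subsection{Universal Hierarchy Method}

\begin{theorem}\label{thm:method}
Let $C=2^{17}$. Suppose that for each $2\le j\le n$ we are given a family $\mathcal T_j$ of $j$ disjoint nonempty sets with largest expansion $r_j$. Put $r_1=0$. In deterministic polynomial time one can construct:
\begin{enumerate}
\item[(a)] a laminar family (any two members are nested or disjoint) that contains, for each $k$, some $k$ disjoint nonempty sets of expansion at most $144\,r_k$;
\item[(b)] a hierarchy such that, for all $1\le k\le\ell\le n$,
\[
\Wcut(\pi_k)\le C\sum_{j\le k}r_j,\qquad
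\max_{P\in\pi_k}\phi(P)\le\frac{C}{\ell-k+1}\sum_{j\le\ell}r_j.
\]
\end{enumerate}
\end{theorem}

We may assume $0<r_2\le\dots\le r_n$. Indeed, going down from $j=n-1$, we can replace $\mathcal T_j$ by $j$ members of $\mathcal T_{j+1}$ whenever $r_j>r_{j+1}$. For $t\ge0$ set
\[
\theta_t=16^{t-1}r_2,\qquad b_t=9\theta_t,\qquad N_t=\max\{j:r_j\le\theta_t\},
\]
so that $N_0=1$. Define prices $p_1=0$ and $p_j=b_t$ for $N_{t-1}<j\le N_t$, and let $B(k)=\sum_{j\le k}p_j$. For such $j$ we have $r_j>\theta_{t-1}$, so
\begin{equation}\label{eq:price}
p_j\le144\,r_j\qquad\text{for all }j.
\end{equation}

Lemma~\ref{lem:ext} supplies compatible sets, but they do not cover $V$. The leftover vertices may have small mass and large boundary, like the center of the star in Section~\ref{sec:related}. We deal with this by delaying splits. Algorithm~\ref{algo} maintains a partition $\Pi$ and a family of disjoint sets called \emph{cores}. Each core lies in one part, and each part $P$ contains $\nu(P)\ge1$ cores. A part releases a core only when its own expansion is below the current threshold.

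\begin{algorithm}[htbp]
\caption{Universal Hierarchy}\label{algo}
\begin{algorithmic}[1]
\REQUIRE $G$ and the families $\mathcal T_2,\dots,\mathcal T_n$
\ENSURE a hierarchy $\pi_1,\dots,\pi_n$
\STATE $\mathcal F\gets(V)$; $\Pi\gets\{V\}$; $\Pi_0\gets\Pi$; the only core is $V$
\FOR{$t=1,2,\dots$ until $\Pi$ has $n$ parts}
\STATE Apply Lemma~\ref{lem:ext} to $\mathcal F$ and $\mathcal T_{N_t}$ with $b=b_t$; append the resulting family $\mathcal S_t$ to $\mathcal F$
\STATE Raise the number of cores to $N_t$, using at most $2(N_t-N_{t-1})$ members of $\mathcal S_t$ as described below
\WHILE{some $P\in\Pi$ has $\nu(P)\ge2$ and $\phi(P)\le b_{t+1}$}
\STATE Let $S$ be a core of least mass in $P$; replace $P$ by $S$ and $P\setminus S$
\ENDWHILE
\STATE $\Pi_t\gets\Pi$
\ENDFOR
\STATE Apply Lemma~\ref{lem:inter} between consecutive distinct partitions in $\Pi_0,\Pi_1,\dots$
\RETURN the resulting hierarchy
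\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:method}]
\emph{The laminar family.}
The initial list has zero load. Suppose that $\mathcal F$ is $2b_{t-1}$-light before round $t$. Since $6\theta_t+4b_{t-1}=8.25\,\theta_t<b_t$, Lemma~\ref{lem:ext} applies and leaves $\mathcal F$ $2b_t$-light. The members of $\mathcal S_t$ are disjoint and lie in atoms of the earlier list, so $\mathcal F$ stays laminar. If $N_{t-1}<k\le N_t$, any $k$ members of $\mathcal S_t$ have expansion below $b_t=p_k$. With \eqref{eq:price} and the termination shown below, this proves (a).

\emph{Adding cores.}
All current parts and cores are unions of atoms of the earlier list. Hence each member of $\mathcal S_t$ lies in one part, and it either lies in a core or misses all cores. Suppose that $f$ members miss all cores and that $q_K$ members lie in the core $K$. There are $N_{t-1}$ cores, so
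\[
f+\sum_K\max\{q_K-1,0\}\ge N_t-N_{t-1}.
\]
A member that misses all cores can be made a core, for a gain of one. A core $K$ can be replaced by $q$ members inside it, for any $2\le q\le q_K$, for a gain of $q-1\ge q/2$. So we can gain exactly $N_t-N_{t-1}$ cores using at most twice that many members. No value $\nu(P)$ decreases.

\emph{One split.}
Suppose that $S$ is split from $P$, and let $\nu=\nu(P)\ge2$. As $S$ is a lightest core, $m(P\setminus S)$ is at least $(\nu-1)m(S)$ and at least $\frac{\nu-1}{\nu}m(P)$. Together with $\partial(P\setminus S)\le\partial P+\partial S$, this gives
\begin{equation}\label{eq:split}
(\nu-1)\,\phi(P\setminus S)\le\nu\,\phi(P)+\phi(S).
\end{equation}
In round $t$ we have $\phi(S)\le b_t$ and $\phi(P)\le b_{t+1}$, so both new parts have expansion at most $3b_{t+1}$. By induction,
\begin{equation}\label{eq:max}
\phi(P)\le3b_{t+1}\qquad\text{for all }P\in\Pi_t,\ t\ge0.
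\end{equation}

\emph{A potential.}
Let $\Psi=\sum_{P\in\Pi}\nu(P)\phi(P)$, and let $\Psi_t$ be its value after round $t$, so $\Psi_0=0$. By \eqref{eq:max} for $\Pi_{s-1}$, adding cores in round $s$ raises $\Psi$ by at most $3b_s(N_s-N_{s-1})$. By \eqref{eq:split}, splitting off a core $S$ raises $\Psi$ by at most $2\phi(S)$.

A core is split off at most once, because it then forms a whole part for as long as it remains a core. The initial core $V$ is never split off. Round $s$ creates at most $2(N_s-N_{s-1})$ cores, each of expansion at most $b_s$. Hence
\[
\Psi_t\le7\sum_{s=1}^t b_s(N_s-N_{s-1})=7B(N_t).
\]

\emph{Few cores are waiting.}
Let $k_t=|\Pi_t|\le N_t$. After round $t$, every part with at least two cores has expansion above $b_{t+1}$. Therefore
\begin{equation}\label{eq:wait}
(N_t-k_t)\,b_{t+1}=\sum_{P\in\Pi_t}(\nu(P)-1)\,b_{t+1}\le\Psi_t\le7B(N_t).
\end{equation}
In particular $k_t=n$ once $N_t=n$ and $b_{t+1}>7B(n)$. So there are $O(\log(nr_n/r_2))$ rounds, which is polynomial in the input length.

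From \eqref{eq:wait} we get $B(N_t)-B(k_t)\le(N_t-k_t)b_t\le\frac7{16}B(N_t)$. Thus $B(N_t)\le2B(k_t)$, and
\begin{equation}\label{eq:check}
\Wcut(\Pi_t)\le\Psi_t\le14B(k_t).
\end{equation}
We also claim that
\begin{equation}\label{eq:next}
(\ell-k_t)\,b_{t+1}\le14B(\ell)\qquad\text{for }k_t\le\ell\le n.
\end{equation}
Charge $b_{t+1}$ to each index $j$ with $k_t<j\le\ell$. The indices $j\le N_t$ receive at most $\Psi_t\le14B(k_t)$ in total, by \eqref{eq:wait}. Each index $j>N_t$ has $b_{t+1}\le p_j$, so these receive at most $B(\ell)-B(k_t)$. This proves \eqref{eq:next}. Both \eqref{eq:check} and \eqref{eq:next} also hold for $t=0$.

\emph{All levels.}
The case $k=1$ is trivial. Otherwise choose $t$ with $k_{t-1}<k\le k_t$, and put $i=k-k_{t-1}$ and $d=k_t-k_{t-1}$. Since $k_t\le N_t$, we have $B(k_t)\le B(k_{t-1})+db_t$. Lemma~\ref{lem:inter}, \eqref{eq:check}, and \eqref{eq:next} for $t-1$ give
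\[
\Wcut(\pi_k)\le28B(k_{t-1})+\frac{56i}{d}\bigl(B(k_{t-1})+db_t\bigr)
\le84B(k)+56\,i\,b_t\le868B(k).
\]
Each part of $\pi_k$ is a union of parts of $\Pi_t$. By Lemma~\ref{lem:basic}, \eqref{eq:max}, and \eqref{eq:next} for $t-1$, its expansion is at most
\[
48\,b_t\le\frac{672B(\ell)}{\ell-k_{t-1}}\le\frac{672B(\ell)}{\ell-k+1}.
\]
Now (b) follows from \eqref{eq:price} and $868\cdot144<2^{17}$.
\end{proof}

\section{Two Theoretical Applications}\label{sec:app}

We first run the method on optimal families, and then on families that can be computed efficiently.

\subsection{Equivalence Between Hierarchical and Unrestricted Weighted Cut}

\begin{theorem}\label{thm:main}
Every doubly-weighted graph has a hierarchy such that, with $C=2^{17}$,
\begin{equation}\label{eq:main}
\sum_{j\le k}\rho_j\ \le\ \OPT_k\ \le\ \Wcut(\pi_k)\ \le\ C\sum_{j\le k}\rho_j\qquad\text{for all }1\le k\le n.
\end{equation}
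In the same hierarchy, every part of $\pi_k$ has expansion at most $C\ell\rho_\ell/(\ell-k+1)$ for all $k\le\ell\le n$. In particular, the expansion is at most $2C\rho_{2k}$ when $2k\le n$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:method} with $r_j=\rho_j$, and use Lemma~\ref{lem:basic}.
\end{proof}

Connectedness is not essential here. For a disconnected graph, add $\varepsilon$ to every $w_{uv}$ and let $\varepsilon\to0$ along a sequence on which the hierarchy is the same.

Theorem~\ref{thm:main} bounds the loss in the initial clustering problem of \cite{XFL}. Coarsen along $\pi_n,\pi_{n-1},\dots$ and stop at any $\pi_N$. For every $k\le N$, the partition $\pi_k$ splits no supernode. So the optimal $k$-way weighted cut of the coarse graph is at most $C\cdot\OPT_k$, however far the coarsening has gone and without any refining phase.

The hierarchy can also be compared with the spectral relaxation of \cite{XFL}. Let $D=\mathrm{diag}(d_v)$, let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of the weighted Laplacian $M^{-1/2}(D-W)M^{-1/2}$, and let $\kappa=\max_v d_v/m_v$. Li \cite[Theorem~1.1]{Li} proves $\rho_j=O(\sqrt{\lambda_j\log(j+1)})$ for every weighted graph with $M=D$, loops allowed. Add loops until every degree equals $\kappa m_v$. The resulting graph has conductances $\phi/\kappa$ and normalized Laplacian eigenvalues $\lambda_j/\kappa$. Hence, simultaneously for all $k$,
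\[
\sum_{j\le k}\lambda_j\ \le\ \Wcut(\pi_k)\ \le\ O(1)\sum_{j\le k}\sqrt{\kappa\,\lambda_j\log(j+1)},
\]
where the left side is the value of the relaxation.

\subsection{Equivalence Between Approximating One Level and All Levels}

Computing optimal families is NP-hard, so Theorem~\ref{thm:main} is an existence statement. The next theorem shows that the nesting itself adds no computational difficulty. Its last two parts use the following known results.

\begin{itemize}
\item Daneshgar and Javadi \cite[Theorem~3 and Corollary~1]{DJ}: on a tree with positive rational vertex and edge weights, one can find $j$ disjoint nonempty sets of expansion at most $2\rho_j$ in polynomial time, with $j$ part of the input.

\item R\"acke \cite{R08}: in polynomial time one can find positively edge-weighted trees $H_i$ with leaf set $V$, maps $f_i:V(H_i)\to V$ that fix $V$, and weights $\alpha_i\ge0$ of sum one, such that
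\begin{equation}\label{eq:racke}
\partial_G(X\cap V)\le\partial_{H_i}X,\qquad
\sum_i\alpha_i\,\partial_{H_i}\bigl(f_i^{-1}(T)\bigr)\le O(\log n)\,\partial_GT
\end{equation}
for all $X\subseteq V(H_i)$ and $T\subseteq V$. The second inequality is his congestion bound applied to the cut $T$: each tree edge is routed in $G$ between the images of its ends, with average congestion $O(\log n)$.
\end{itemize}

\begin{theorem}\label{thm:alg}
Each of the following can be computed in polynomial time.
\begin{enumerate}
\item[(a)] Given any partitions $\sigma_1,\dots,\sigma_n$ with $|\sigma_k|=k$, a hierarchy with $\Wcut(\pi_k)\le C\,\Wcut(\sigma_k)$ for all $k$.
\item[(b)] If $G$ is a tree, a hierarchy with $\Wcut(\pi_k)\le2C\,\OPT_k$ for all $k$.
\item[(c)] For any $G$, a hierarchy with $\Wcut(\pi_k)\le O(\log n)\,\OPT_k$ for all $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
In each case we supply the input of Theorem~\ref{thm:method}.

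(a) Let $r_j$ be the minimum, over $k\ge j$, of the $j$th smallest expansion in $\sigma_k$. Let $\mathcal T_j$ consist of the $j$ best parts of a partition attaining this minimum. Then $\sum_{j\le k}r_j\le\Wcut(\sigma_k)$ for every $k$.

(b) The tree algorithm gives $r_j\le2\rho_j$, and Lemma~\ref{lem:basic} applies.

(c) Give each leaf of $H_i$ its mass in $G$, and each internal node a mass $\eta>0$. Choose $\eta$, of polynomial bit length, small enough for two conditions to hold in every $H_i$. First, the internal nodes have total mass at most $\min_vm_v$. Second, every nonempty set of internal nodes has more than twice the expansion of every single leaf.

Run the tree algorithm on $H_i$ for each $j\le n$. Since $j$ single leaves form a feasible family, the second condition shows that every returned set $X$ meets $V$. The first condition and \eqref{eq:racke} give $\phi_G(X\cap V)\le2\phi_{H_i}(X)$. Keeping the best family for each $j$ yields $r_j\le4\min_i\rho_j(H_i)$.

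Let $\sigma$ be an optimal $k$-partition of $G$. Its preimage under $f_i$ is a $k$-partition of $H_i$ whose parts have no smaller masses. By Lemma~\ref{lem:basic} in $H_i$ and by \eqref{eq:racke},
\[
\sum_{j\le k}r_j\le4\sum_i\alpha_i\sum_{T\in\sigma}\frac{\partial_{H_i}(f_i^{-1}(T))}{m(T)}\le O(\log n)\,\OPT_k.\qedhere
\]
\end{proof}

\section{Examples}\label{sec:ex}

We now show that two natural strengthenings of Theorem~\ref{thm:main} are false. Both examples use a light vertex of large degree, as does the star in \cite[Example~1]{DJ}. They also apply to the normalized cut, since adding loops makes the degrees proportional to the masses without changing any boundary.

Many coarsening schemes only contract edges, so that all supernodes are connected. Merging nonadjacent vertices has been found useful in practice on graphs with skewed degrees \cite{LaS}. For our guarantee it is necessary.

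\begin{theorem}\label{thm:conn}
For every odd $n\ge5$ there is a doubly-weighted tree on $n$ vertices on which every hierarchy with connected parts has $\Wcut(\pi_k)\ge\frac{n-1}{12}\OPT_k$ for some $k$. This remains true if $\OPT_k$ is taken only over partitions with connected parts.
\end{theorem}
\begin{proof}
Write $n=2L+1$ and $\varepsilon=1/(6L^2)$. Take a center $z$ and $L$ paths $z,u_i,h_i$ with unit edge weights. The masses are $m(h_i)=1$, $m(u_i)=\varepsilon^i$ and $m(z)=\varepsilon^{L+1}$.

For $0\le i<L$, take the singletons $u_1,\dots,u_i,h_1,\dots,h_{L-1}$ and one part containing the rest. This costs at most $2\sum_{j=1}^i\varepsilon^{-j}+3L$. For $i=L$, take $\{z,u_1\}$ and singletons, at cost at most $2\sum_{j=1}^L\varepsilon^{-j}+L/\varepsilon+L$. All these parts are connected, and we obtain
\[
\OPT_L\le3L,\qquad \OPT_{L+i}\le3\varepsilon^{-i}\quad(1\le i\le L).
\]

Suppose that a hierarchy with connected parts has ratio below $L/6$ at every level. Let $Q_i=\{h_1,\dots,h_L,u_1,\dots,u_i\}$ for $0\le i\le L$. A part missing $Q_i$ has mass at most $2\varepsilon^{i+1}$ and boundary at least $1$. Its expansion is at least $3L^2\varepsilon^{-i}\ge L\cdot\OPT_{L+i}$. So each part of $\pi_{L+i}$ meets $Q_i$, and by counting it contains exactly one vertex of $Q_i$.

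In $\pi_L$ the part of $z$ contains some $h_j$. In $\pi_{2L}$ it has two vertices and is connected, so it contains no $h_j$. Let $i\ge1$ be least such that the part $P$ of $z$ in $\pi_{L+i}$ contains no $h_j$. One level earlier, the part of $z$ contained some $h_j$, and hence none of $u_1,\dots,u_{i-1}$. Thus $m(P)\le2\varepsilon^i$. Each of the $L$ paths leaves $P$, so $\phi(P)\ge L\varepsilon^{-i}/2\ge(L/6)\OPT_{L+i}$, a contradiction.
\end{proof}

For $1\le p\le\infty$, let $\|\pi\|_p$ be the $\ell_p$ norm of $(\phi(P))_{P\in\pi}$. The case $p=1$ is the weighted cut, and $p=\infty$ is the sparsest $k$-partitioning objective of \cite{LM}.

\begin{theorem}\label{thm:p}
Let $1<p\le\infty$ and $q=1-1/p$. For infinitely many $n$ there is a doubly-weighted graph on $n$ vertices on which every hierarchy has, for some $k\ge2$,
\[
\|\pi_k\|_p\ge\frac1{12}\Bigl(\frac n6\Bigr)^{q^2/(1+q)}\min_{|\sigma|=k}\|\sigma\|_p.
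\]
For $p=\infty$ the factor is $\Omega(\sqrt n)$.
\end{theorem}
\begin{proof}
Let $s\ge2$ be an integer and $R=\lceil s^{1+1/q}\rceil$. Take vertices $x_1,\dots,x_s$ of mass $1/s$, a set $Y$ of $R$ vertices of mass $1/R$, and a vertex $z$ of mass $1/R$. Join $z$ to each $x_i$ with weight $1/s$ and to each vertex of $Y$ with weight $1/R$. Join every pair in $Y$ with weight $s/R^2$. A subset of $Y$ of mass $y$ then sends weight $sy(1-y)$ to the rest of $Y$. Note that $n=s+R+1\le3R\le6s^{1+1/q}$.

For $k=s+1$, the singletons $x_i$ together with $Y\cup\{z\}$ have expansions at most $1$, and so norm at most $2s^{1/p}$. For $k=n-1$, the pair $\{z,x_1\}$ together with singletons has expansions at most $2s$, and so norm at most $6sR^{1/p}$.

Consider any hierarchy. Suppose first that the part of $z$ in $\pi_{n-1}$ contains no $x_i$. It has boundary at least $1$ and mass at most $2/R$. The ratio at level $n-1$ is then at least $R^q/(12s)\ge s^q/12$.

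Otherwise $z$ shares a part with some $x_i$ in $\pi_{n-1}$, and hence in $\pi_{s+1}$. At least one part of $\pi_{s+1}$ contains no $x_i$, and every such part lies in $Y$. If one of them has mass at most $1/2$, its expansion is at least $s/2$. If not, there is exactly one such part, and each other part contains exactly one $x_i$. The part of $z$ then meets $Y$ in mass $y<1/2$, so its expansion is at least
\[
\frac{(1-1/s)+sy(1-y)}{2/s+y}\ge\frac{1/2+sy/2}{2/s+y}\ge\frac s4.
\]
In both cases the ratio at level $s+1$ is at least $s^q/8$. Finally, $s^q\ge(n/6)^{q^2/(1+q)}$.
\end{proof}

\section{Conclusion}\label{sec:conc}

Every doubly-weighted graph has one hierarchy whose levels are all within a constant of the optimal weighted cut. Given good solutions for the separate values of $k$, such a hierarchy can be built with minimum cut computations. The guarantee requires merging nonadjacent supernodes, and it holds for no $\ell_p$ objective with $p>1$.

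We have not optimized the constant $2^{17}$, and its best value is open. Our construction also works from coarse to fine and uses exact minimum cuts. It would be useful to obtain comparable guarantees from a near-linear-time algorithm that works from fine to coarse, as practical coarsening does.

\end{document}
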